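# Linear Q* Is Learnable in Polynomial Time on Average, via Randomized Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning when the optimal value function is linear in $d$ known features, with weights drawn from a Gaussian prior independently in each of $H$ periods. We give an algorithm that acts greedily on randomized value functions and learns a near-optimal policy in polynomial time. The dynamics and features are arbitrary, no Bellman completeness is assumed, and the number of episodes does not depend on the numbers of states and actions. Misspecification is not amplified by the dimension. We also prove that if the periods share one Gaussian weight vector, every algorithm can need exponentially many episodes.

## 1. Introduction

Value function learning starts from the belief that the optimal value function $Q^*$ lies in a small known family. Randomized least-squares value iteration (RLSVI) expresses this belief through a Gaussian prior on the weights of a linear model. Osband et al. (2019) bounded its Bayesian regret in tabular problems and asked for guarantees with linear value functions. Their linear experiments use separate weights in each period, and the features are built only to span $Q^*$.

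Later work showed that spanning $Q^*$ is not enough in the worst case. Learning can take exponentially many episodes, and it can be NP-hard even when few episodes suffice. Efficient algorithms have therefore relied on further assumptions, most often that the features are closed under Bellman backups. That assumption ties the features to the dynamics, which value function learning set out to avoid modeling.

The original question, however, was Bayesian. Is the problem tractable when the weights really are drawn from the Gaussian prior? We show that it is, provided the periods have independent weights.

- **A polynomial-time algorithm (Theorem 1).** For any dynamics and features, $\tilde O(d^6H^7/\epsilon^2)$ episodes yield a policy with expected loss at most $\epsilon$. No completeness, gap, coverage or simulator is needed. If $Q^*$ is only within $\psi$ of the linear model, the loss increases by at most $6H\psi$.
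- **Learning without error amplification (Theorem 2).** Suppose a Gaussian linear payoff is contaminated by an unknown function, of any bounded size and any shape, that does not depend on the weights. In polynomial time one can do as well, in expectation and up to $\epsilon$, as the greedy policy of the true weights. This holds even though the weights cannot be identified.
- **A lower bound for shared weights (Theorem 3).** If all periods use the same Gaussian vector, Bayesian regret can stay linear for $\exp(\Omega(\min\{d^{1/3},H\}))$ episodes, even with known deterministic dynamics.

Fix any dynamics and features. Through Bellman's equation, the weights parameterize exactly those mean reward functions for which $Q^*$ is linear. Theorem 1 thus says that all but a small Gaussian measure of these problems can be solved in polynomial time. To our knowledge, it is the first such guarantee that places no restriction on the dynamics or on the geometry of the features.

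The algorithm is not RLSVI. It uses the noise in its randomized value functions both to gather data and to detect when estimation bias is harming the policy.

## 2. Literature review

Osband et al. (2016) call a representation *coherent* when it spans $Q^*$, and they conjecture polynomial regret for RLSVI with generalization, under suitable conditions. Coherence is sufficient when rewards and transitions are deterministic (Wen and Van Roy, 2013), or under gap and low-variance conditions (Du et al., 2019). Azizzadenesheli and Anandkumar (2018) bound the Bayesian regret of posterior sampling with linear $Q^*$, with a constant that can grow exponentially in $H$. Modeling rewards as noisy differences of a Gaussian value function goes back to work on policy evaluation (Engel et al., 2005).

In the worst case, coherence alone leads to exponential sample complexity (Weisz et al., 2021; Wang et al., 2021). It also admits no polynomial-time algorithm unless NP = RP (Kane et al., 2022). These constructions use special finite sets of weights. Our lower bound borrows the nearly orthogonal actions and shrinking features of the first two papers, and shows that a Gaussian vector supplies a hard instance with constant probability.

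Efficient algorithms exist for linear MDPs (Jin et al., 2020), including a modified RLSVI (Zanette et al., 2020). Under linear Bellman completeness, Golowich and Moitra (2024) handle few actions, Wu et al. (2024) handle deterministic transitions, and Fan (2026) removes both restrictions. These guarantees hold for every instance satisfying the closure assumption. Ours needs no closure but holds on average.

In the worst case, efficient learning amplifies misspecification by roughly $\sqrt d$, even in one period (Du et al., 2020; Van Roy and Dong, 2019; Lattimore et al., 2020). Theorem 2 removes this factor when the weights are Gaussian and independent of the misspecification.

Our outer loop is policy search by dynamic programming (Bagnell et al., 2003), which assumes a solver for a generally intractable policy optimization step. Our main contribution is an efficient procedure that is good enough for that step. It draws on the gradual revelation of a random vector used in stochastic localization (Eldan, 2013), Gaussian gradient estimates (Nesterov and Spokoiny, 2017), online gradient ascent (Zinkevich, 2003), and instrumental variables (see Bradtke and Barto, 1996).

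## 3. Reinforcement learning problem

The MDP has a finite action set $\mathcal A$ and a finite state space $\mathcal S_1\cup\dots\cup\mathcal S_H$. An episode starts at $s_1\sim\rho$. In period $h$ the agent chooses $a_h$, receives $r_h$, and moves to $s_{h+1}\sim\mathcal P(\cdot\mid s_h,a_h)$. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions, which vanish after period $H$. Over $L$ episodes,
$$\mathrm{BayesRegret}(L)=\sum_{\ell=1}^L\mathbb E\Big[V^*(s_1^\ell)-\sum_{h=1}^H r_h^\ell\Big].$$

The agent knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ and a prior mean $q(s,a)$ with $|q|\le\sqrt d$. Vector norms are Euclidean. For $x\in\mathbb R^d$, the greedy action is
$$a_x(s)=\arg\max_a\ q(s,a)+\phi(s,a)^\top x,$$
with ties broken by a fixed rule. Let $M_h=\max_{s\in\mathcal S_h,\,a}|Q^*(s,a)|$ and $M_{H+1}=0$.

**Assumption 1 (Gaussian prior with independent periods).**

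(a) The dynamics $(\rho,\mathcal P)$ are fixed and unknown. The weights $\theta_1,\dots,\theta_H$ are independent $N(0,I_d)$ vectors.

(b) For $s\in\mathcal S_h$,
$$Q^*(s,a)=q(s,a)+\phi(s,a)^\top\theta_h+\eta(s,a).$$
The unknown misspecification $\eta(s,a)$ is a function of $(s,a)$ and $\theta_{>h}$, and $|\eta|\le\psi$.

(c) Rewards are $r_h=Q^*(s_h,a_h)-V^*(s_{h+1})+w_h$. Given the weights, the past and the transition $(s_h,a_h,s_{h+1})$, the law of $w_h$ depends only on that transition and on $\theta_{>h}$. Given the weights and $(s_h,a_h)$, the noise $w_h$ has mean zero and second moment at most $(1+M_{h+1})^2$.

The zero mean in (c) is Bellman's equation. Part (c) covers standard Gaussian temporal difference errors, as in the regression model of RLSVI. It also covers rewards equal to their mean given $(s_h,a_h)$ plus independent unit-variance noise.

A known prior $N(\bar\theta_h,\Sigma_h)$ reduces to this form: absorb $\bar\theta_h$ into $q$, absorb $\Sigma_h^{1/2}$ into $\phi$, and rescale rewards. The dynamics may also be random, as long as they are independent of the weights.

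## 4. Error amplification

Suppose a policy $\hat\pi$ has been learned for the periods after $h$. Taking action $a$ at $s\in\mathcal S_h$ and then following $\hat\pi$ earns $Q^*(s,a)-\Delta(s,a)$ in expectation, where
$$\Delta(s,a)=\mathbb E_{s'\sim\mathcal P(\cdot\mid s,a)}\big[V^*(s')-V^{\hat\pi}(s')\big].$$
Without completeness, $\Delta$ need not be linear. It biases a regression for $\theta_h$, and the bias can push the policy toward actions where $\Delta$ is large.

**Example 1 (A small bias with a large cost).** Take one state, $d=1$, a small $\delta>0$, and three actions.

| action | $\phi$ | $q$ | $\Delta$ |
|---|---|---|---|
| 1 | $-\delta$ | $0$ | $40\delta$ |
| 2 | $\delta$ | $0$ | $0$ |
| 3 | $2\delta$ | $-10\delta$ | $1$ |

Action 3 maximizes $Q^*$ only if $\theta_h>10$. An agent that acts greedily on prior samples will in practice see only actions 1 and 2, and least squares will return about $\theta_h+20$. The resulting greedy policy almost always takes action 3 and loses about $1$. The greedy policy of the true weight loses about $20\delta$ on average.

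Even doubling the inherited loss in each period would be fatal. We need to multiply it by no more than $1+O(1/H)$, and we do so in two steps.

First, let $\mu_h$ be the distribution of $s_h$ when every earlier action is greedy for a fresh prior sample. If $\Delta$ is independent of $\theta_h$, then the true weights lead from $\mu_h$ to $\mu_{h+1}$ on average. Their greedy policy therefore inherits exactly the average loss of $\hat\pi$ under $\mu_{h+1}$.

Second, we must match that policy without being able to separate $\theta_h$ from the linear part of $\Delta$. We isolate this task as follows.

**Definition 1 (One-period problem).** A vector $\theta\sim N(0,I_d)$ is drawn once. In each round the agent sees a fresh $s\sim\mu$, chooses $a$, and observes
$$y=\phi(s,a)^\top\theta+\nu.$$
Given $\theta$ and the past, the nuisance $\nu$ has a law depending only on $(s,a)$, with mean $f(s,a)$ and second moment at most $B^2$. The distribution $\mu$ and these laws are fixed and unknown. The value of a weight vector $x$ is
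$$J(x)=\mathbb E_{s\sim\mu}\big[(q+\phi^\top\theta+f)(s,a_x(s))\big].$$

The goal is to find $\hat x$ with $\mathbb E J(\hat x)$ nearly as large as $\mathbb E J(\theta)$.

## 5. Algorithms

Fix a block length $n$ and set $\iota=1+\log n$. To *play* a vector $x$ means to take action $a_x(s)$. For an orthogonal projector $P$, write $P^\perp=I-P$.

### 5.1 Working backward through the periods

**Algorithm 1** `learn_backward(n)`

For $h=H,\dots,1$, set $x_h\leftarrow$ `learn_period(n, H)`. A round in which the subroutine plays $\tilde\theta$ is carried out as one episode:

1. In each period before $h$, play a fresh $N(0,I)$ vector.
2. In period $h$, play $\tilde\theta$.
3. In each period $t>h$, play $x_t$.
4. Report $(s_h,a_h)$ and $y=\sum_{t\ge h}r_t-q(s_h,a_h)$.

Return the policy $\hat\pi$ that plays $x_h$ in period $h$.

### 5.2 Randomization via a controlled bridge

The central routine is given a projector $P$ and a rough estimate $Y$ of $P\theta$. It moves from the prior toward $Y$ along a Gaussian bridge, reducing its sampling variance as it goes.

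If $Y$ were exact and no correction were applied, every vector played would have the prior distribution. An error in $Y$ appears as a constant drift. The routine learns a counter-drift $u_k$ by correlating its injected noise with its prediction errors.

**Algorithm 2** `bridge(P, Y, R, n)`

1. Set $\alpha=(dn)^{-1/2}$, $\sigma_k^2=1-k/n$, and $u_0=U_0=0$.
2. Draw a random walk $S_0=0,S_1,\dots,S_n$ with independent $N(0,P/n)$ steps. Set $Z_k=S_k+\frac kn(Y-S_n)$.
3. For $k=0,\dots,n-1$:
   - Draw $\zeta_k\sim N(0,I)$ and play $\tilde\theta_k=Z_k+U_k+\sigma_kP\zeta_k+P^\perp\zeta_k$.
   - Observe the feature vector $\phi_k$ of the chosen action and the outcome $y_k$.
   - Set $g_k=\sigma_k^{-1}P\zeta_k\,\big[y_k-\phi_k^\top(Y+U_k+\sigma_k^2u_k+P^\perp\zeta_k)\big]$.
   - Set $U_{k+1}=U_k+u_k/n$.
   - Let $u_{k+1}$ be the projection of $u_k+\alpha g_k$ onto $\{u:\|u\|\le R\}$.
4. Return $Y+U_n+P^\perp\zeta_n$, for a fresh $\zeta_n\sim N(0,I)$.

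### 5.3 Choosing the directions to learn

Some directions of $\theta$ may barely affect the observations, and these are left at the prior. The right cutoff depends on the unknown nuisance, so we try every rank. Below, $\hat K_j$ keeps the first $j$ terms of a singular value decomposition of $\hat K$, and $^+$ denotes the pseudoinverse.

**Algorithm 3** `learn_period(n, κ)`

1. For $i=1,\dots,n$, play $\zeta_i\sim N(0,I)$ and observe $(\phi_i,y_i)$. Set
$$\hat K=\frac1n\sum_i\zeta_i\phi_i^\top,\qquad \hat y=\frac1n\sum_i\zeta_iy_i,\qquad R=\kappa d\sqrt\iota.$$
2. For $j=0,\dots,d$, set $P_j=\hat K_j^+\hat K$ and $Y_j=\hat K_j^+\hat y$. Let $x^{(j)}$ be the output of `bridge` on $(P_j,Y_j,R,n)$.
3. Play each $x^{(j)}$ for $n$ rounds. Return the one with the largest average of $q(s,a)+y$.

This takes $(2d+3)n$ rounds. None of the algorithms needs to know $B$ or $\psi$.

## 6. Regret bound

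### 6.1 Main results

**Theorem 1 (Polynomial-time learning of a Gaussian linear $Q^*$).** *Under Assumption 1, Algorithm 1 uses $(2d+3)Hn$ episodes and returns a policy satisfying*
$$\mathbb E\big[V^*(s_1)-V^{\hat\pi}(s_1)\big]\le 6H\psi+\frac{1400\,H^3d^{5/2}\iota^2}{\sqrt n}.$$
*Running it with $n=\lceil(dHL)^{2/3}\rceil$ and then following $\hat\pi$ gives*
$$\mathrm{BayesRegret}(L)\le 6H\psi L+\tilde O\big(d^{13/6}H^{8/3}L^{2/3}\big).$$

In particular, $\tilde O(d^6H^7/\epsilon^2)$ episodes give expected loss at most $6H\psi+\epsilon$. Each episode needs $H$ greedy maximizations and $O(d^2+dH)$ arithmetic operations and Gaussian draws. Each period also needs one $d\times d$ singular value decomposition. The running time is thus polynomial in $d$, $H$, $1/\epsilon$ and the cost of finding a greedy action.

The loss is nonnegative, which has two consequences. When $\psi=0$, targeting expected loss $\epsilon\delta$ gives an $\epsilon$-optimal policy with probability at least $1-\delta$. Also, if the true law of the weights has density at most $C$ relative to the Gaussian prior, the bounds hold with an extra factor $C$.

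Theorem 1 rests on the following guarantee. Let $\bar f=\mathbb E|f(s,a_\zeta(s))|$, for independent $s\sim\mu$ and $\zeta\sim N(0,I)$.

**Theorem 2 (Matching the true weights under an arbitrary nuisance).** *Let $\kappa\ge1$, $R=\kappa d\sqrt\iota$ and $D=B+2R+2\sqrt d$. In any one-period problem, the output $\hat x$ of Algorithm 3 satisfies*
$$\mathbb E J(\hat x)\ge\mathbb E J(\theta)-\frac{\bar f}{\kappa}-4D^2\iota\sqrt{\frac dn}.$$

Since $\bar f\le B$, both error terms fall below $\epsilon$ for suitable $\kappa$ and $n$ polynomial in $d$, $B$ and $1/\epsilon$. As a special case, consider a linear contextual bandit with misspecification $|f|\le\psi$. There $J(\theta)$ is within $2\psi$ of the best policy, so the algorithm is within $2\psi+\epsilon$, for any number of actions.

### 6.2 Analysis of the bridge

Throughout, $\zeta$ without a subscript is an $N(0,I)$ vector independent of everything else.

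**Lemma 1 (The bridge removes the cost of an independent error).** *Fix an orthogonal projector $P$ and a vector $\omega$ in its range with $\|\omega\|\le R$. Let $x$ be the output of Algorithm 2 when $Y=P\theta+\omega$. With $D=B+2R+2\sqrt d$,*
$$\mathbb E J(x)\ge\mathbb E J(P\theta+P^\perp\zeta)-2D^2\iota\sqrt{d/n}.$$

*Proof.* Every value of $J$ is bounded in magnitude by $\sqrt d+\|\theta\|+B$, whose mean is at most $D$. This proves the claim if $D>\sqrt n$, so assume $D\le\sqrt n$.

**Step 1: the agent's behavior depends on $P\theta$ only through a random walk.** Let
$$W_k=S_k+\tfrac kn(P\theta-S_n).$$
The process $S_k-\frac knS_n$ is independent of $S_n$, and $P\theta$ is an independent copy of $S_n$. Hence $W$ is a random walk with independent $N(0,P/n)$ steps. It ends at $W_n=P\theta$ and is independent of $P^\perp\theta$.

Define the shift $m_k$, its velocity $p_k$, and its extrapolated final value $b_k$ by
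$$m_k=\tfrac kn\omega+U_k,\qquad p_k=\omega+u_k,\qquad b_k=m_k+\sigma_k^2p_k.$$
These vectors lie in the range of $P$. We have $m_0=0$, $m_{k+1}=m_k+p_k/n$ and $\|p_k\|\le2R$. It follows that $\|m_k\|\le 2Rk/n$ and $\|b_k\|\le2R$.

Since $Z_k=W_k+\frac kn\omega$ and $Y+U_k+\sigma_k^2u_k=P\theta+b_k$,
$$\tilde\theta_k=W_k+m_k+\sigma_kP\zeta_k+P^\perp\zeta_k,\tag{1}$$
$$g_k=\sigma_k^{-1}P\zeta_k\big[\nu_k+\phi_k^\top(P^\perp\theta-P^\perp\zeta_k-b_k)\big].\tag{2}$$
The term $P\theta$ has canceled from (2).

Generate each $\nu_k$ from $(s_k,a_k)$ and an independent random seed. Let $\mathcal F_k$ be generated by $P^\perp\theta$, by $W_0,\dots,W_k$, and by the states, seeds and vectors $\zeta_i$ of rounds $i<k$. By induction using (1) and (2), the vectors $m_k,p_k,b_k$ and $m_{k+1}$ are $\mathcal F_k$-measurable. The remaining steps of $W$ are independent of $\mathcal F_k$, so
$$P\theta\mid\mathcal F_k\ \sim\ N(W_k,\sigma_k^2P).\tag{3}$$

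**Step 2: a potential function.** Let
$$\Psi_k=\mathbb E J(P\theta+m_k+P^\perp\zeta).$$
Then $\Psi_0$ is the benchmark in the lemma and $\Psi_n=\mathbb E J(x)$.

To compare $\Psi_{k+1}$ with $\Psi_k$, condition on $\mathcal F_k$. By (3), we may replace $P\theta$ by $W_k+\sigma_kP\zeta$ in both expectations. For $v$ in the range of $P$, put
$$x(v)=W_k+v+\sigma_kP\zeta+P^\perp\zeta.$$
The actions evaluated in $\Psi_k$ and $\Psi_{k+1}$ become $a=a_{x(m_k)}(s)$ and $a'=a_{x(m_{k+1})}(s)$. The payoff $q+\phi^\top\theta+f$ becomes
$$\big[q+\phi^\top x(b_k)\big]+\chi,\qquad\text{where}\quad \chi=f+\phi^\top(P^\perp\theta-P^\perp\zeta-b_k).$$

We claim that the bracket is at least as large at $a'$ as at $a$. The difference between the scores $q+\phi^\top x(m_k+\lambda p_k)$ of $a'$ and of $a$ is affine in $\lambda$. By greediness, it is nonpositive at $\lambda=0$ and nonnegative at $\lambda=1/n$. It is therefore nonnegative at $\lambda=\sigma_k^2\ge1/n$, which proves the claim. Consequently,
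$$\Psi_{k+1}-\Psi_k\ge\mathbb E\big[T_k(m_{k+1})-T_k(m_k)\big],\qquad T_k(v)=\mathbb E_{s,\zeta}\,\chi\big(s,a_{x(v)}(s)\big).\tag{4}$$

**Step 3: $g_k$ estimates the gradient of $T_k$.** For fixed $s$ and $P^\perp\zeta$, the integrand of $T_k$ is a function of $v+\sigma_kP\zeta$. Its magnitude is at most
$$D'=B+2R+\|P^\perp\theta\|+\|P^\perp\zeta\|,$$
and $\mathbb E[D'^2]\le D^2$. Thus $T_k$ is smooth. Differentiating the Gaussian density gives, for unit $w$ in the range of $P$,
$$\nabla T_k=\sigma_k^{-1}\mathbb E_{s,\zeta}[P\zeta\,\chi],\qquad
|\partial_w^2T_k|=\sigma_k^{-2}\Big|\mathbb E_{s,\zeta}\big[((w^\top\zeta)^2-1)\chi\big]\Big|\le\sqrt2\,\sigma_k^{-2}\,\mathbb E_\zeta D'.$$
By (1) and (2), $\nabla T_k(m_k)=\mathbb E[g_k\mid\mathcal F_k]$. Taylor's theorem in (4), with $\|m_{k+1}-m_k\|\le2R/n$, now yields
$$\Psi_{k+1}-\Psi_k\ge\frac1n\mathbb E[p_k^\top g_k]-\frac{3R^2D}{n^2\sigma_k^2}.\tag{5}$$
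Since $P\zeta_k$ is independent of $(P^\perp\zeta_k,P^\perp\theta)$, equation (2) also gives $\mathbb E\|g_k\|^2\le dD^2/\sigma_k^2$.

**Step 4: summation.** The point $-\omega$ lies in the ball onto which $u_k+\alpha g_k$ is projected. Hence $\|p_{k+1}\|\le\|p_k+\alpha g_k\|$, or equivalently
$$2\alpha\,p_k^\top g_k\ge\|p_{k+1}\|^2-\|p_k\|^2-\alpha^2\|g_k\|^2.$$
Insert this into (5) and sum over $k$. Using $\|p_0\|\le R$ and $\sum_{k<n}\sigma_k^{-2}\le n\iota$,
$$\Psi_0-\Psi_n\le\frac{R^2}{2\alpha n}+\frac{\alpha dD^2\iota}{2}+\frac{3R^2D\iota}{n}.$$
Since $\alpha=(dn)^{-1/2}$, $R\le D/2$ and $D\le\sqrt n$, the right side is at most $(\frac18+\frac12+\frac34)D^2\iota\sqrt{d/n}$. ∎

The shift $m_n$ need not be small. The lemma shows only that, in expectation, it does almost no harm.

### 6.3 Selecting the subspace: proof of Theorem 2

Let $K=\mathbb E[\zeta\,\phi(s,a_\zeta(s))^\top]$. The next two lemmas are proved in the appendix.

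**Lemma 2 (Cost of discarded directions).** *For any fixed orthogonal projector $P$,*
$$\mathbb E J(P\theta+P^\perp\zeta)=\mathbb E J(\theta)-\operatorname{tr}(KP^\perp).$$

Let $\mathcal D$ collect the variables $(\zeta_i,s_i,\nu_i)$ from the first step of Algorithm 3. They are independent of $\theta$.

**Lemma 3 (A good rank exists).** *There is a $\mathcal D$-measurable index $j^*$ such that $P=P_{j^*}$ and $\omega=Y_{j^*}-P\theta$ are $\mathcal D$-measurable, $\omega$ lies in the range of $P$, $\|\omega\|\le R$, and*
$$\mathbb E\operatorname{tr}(KP^\perp)\le\bar f/\kappa+2D\sqrt{d/n}.$$

*Proof of Theorem 2.* Apply Lemmas 1 and 2 conditionally on $\mathcal D$, and then use Lemma 3. This gives
$$\mathbb E J(x^{(j^*)})\ge\mathbb E J(\theta)-\bar f/\kappa-(2D+2D^2\iota)\sqrt{d/n}.$$
Each average in the last step of Algorithm 3 estimates $J(x^{(j)})$ with mean squared error at most $D^2/n$. The largest of the $d+1$ errors therefore has mean at most $D\sqrt{(d+1)/n}$. Selection loses at most twice this, which is less than $3D\sqrt{d/n}$. Finally, $5D\le2D^2\iota$ because $D\ge4$. ∎

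### 6.4 Propagation across periods: proof of Theorem 1

Given the weights, the loss of any policy is the expected sum of its gaps $V^*(s_h)-Q^*(s_h,a_h)$. This is at most $2\sum_hM_h$, whose mean is at most $4H\sqrt d+2H\psi$. Both claims follow at once if $\psi>\sqrt d$. So assume $\psi\le\sqrt d$, in which case $\mathbb E[M_h^2]\le9d$.

Define
$$\epsilon_h=\mathbb E\sum_s\mu_h(s)\big[V^*(s)-V^{\hat\pi}(s)\big],\qquad\epsilon_{H+1}=0.$$
Fix $h$ and let $\mathcal G$ be generated by $(\theta_{>h},x_{>h})$. The distributions $\mu_t$ do not depend on the weights, and the computation of $x_t$ uses no reward from before period $t$. Hence $\theta_h$ is independent of $\mathcal G$.

Summing the identity in Assumption 1(c) shows that the outcome reported for period $h$ is $y=\phi(s_h,a_h)^\top\theta_h+\nu$, where
$$\nu=\eta(s_h,a_h)-\sum_{t>h}\big[V^*(s_t)-Q^*(s_t,a_t)\big]+\sum_{t\ge h}w_t.$$
Given $\mathcal G$ and $(s_h,a_h)$, the law of $\nu$ does not involve $\theta_h$. So, conditionally on $\mathcal G$, this is a one-period problem with
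$$\mu=\mu_h,\qquad f=\eta-\Delta,\qquad B=\psi+H+3\sum_{t>h}M_t.$$
In this problem $J(x_h)=\sum_s\mu_h(s)V^{\hat\pi}(s)$.

Still conditioning on $\mathcal G$, let $s\sim\mu_h$ and take action $a_{\theta_h}(s)$. Because $\theta_h$ is a standard Gaussian, the next state has law $\mu_{h+1}$. Therefore $\mathbb E\,\Delta(s,a_{\theta_h}(s))=\epsilon_{h+1}$. Also, this action is within $2\psi$ of maximizing $Q^*(s,\cdot)$, and $\Delta\ge0$. It follows that
$$\mathbb E J(\theta_h)\ge\mathbb E\sum_s\mu_h(s)V^*(s)-2\psi-\epsilon_{h+1},\qquad\mathbb E\bar f\le\psi+\epsilon_{h+1}.$$

By Minkowski's inequality, $\mathbb E[B^2]^{1/2}\le10H\sqrt d$. With $\kappa=H$, this gives $\mathbb E[D^2]^{1/2}\le14Hd\sqrt\iota$. Applying Theorem 2 conditionally on $\mathcal G$ and taking expectations,
$$\epsilon_h\le\Big(1+\frac1H\Big)\epsilon_{h+1}+3\psi+\frac{784\,H^2d^{5/2}\iota^2}{\sqrt n}.$$
Since $\sum_{j<H}(1+1/H)^j\le(e-1)H$ and $\mu_1=\rho$, the first claim follows.

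For the regret bound, there are at most $5dHn$ learning episodes, each with expected loss at most $4H\sqrt d+2H\psi$. Thus
$$\mathrm{BayesRegret}(L)\le6H\psi L+20\,d^{3/2}H^2n+1400\,LH^3d^{5/2}\iota^2/\sqrt n.$$
Substituting $n=\lceil(dHL)^{2/3}\rceil$ completes the proof. ∎

## 7. Shared weights

One might suspect that any continuous prior makes the problem easy, or that it is enough for the dynamics not to depend on the weights. The next theorem rules out both explanations.

**Theorem 3 (One Gaussian vector can be exponentially hard).** *There are absolute constants $c,C>0$ with the following property. For all $d,H\ge C$ there are known deterministic dynamics and features with $\|\phi\|\le1$ such that, if*
$$\theta\sim N(0,I_d),\qquad Q^*=\phi^\top\theta\ \text{ in every period},\qquad w_h\sim N(0,1)\ \text{ independently},$$
*then every algorithm has $\mathrm{BayesRegret}(L)\ge cLd^{-1/6}$ for all $L\le\exp(c\min\{d^{1/3},H\})$.*

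This applies to exact Thompson sampling and to the Bayes-optimal policy. With independent weights, the same dynamics and features fall under Theorem 1.

Write $\theta=(\beta,\xi)\in\mathbb R\times\mathbb R^{d-1}$ and $t=d^{1/6}/3$. The following lemma is proved in the appendix.

**Lemma 4 (A winner with a margin).** *There is an absolute constant $c_1>0$ such that, for all large $d$, there are unit vectors $v_1,\dots,v_N\in\mathbb R^{d-1}$ with $|v_i^\top v_j|\le1/(4t^2)$ for $i\ne j$, for which the disjoint events*
$$G_k=\Big\{\beta\in[\tfrac12,1],\quad v_k^\top\xi\in[t,t+\tfrac1t],\quad \max_{j\ne k}v_j^\top\xi\le t-\tfrac1t\Big\}$$
*have total probability at least $c_1$.*

*Proof of Theorem 3.* We may assume $H\le d$, since any further periods can be given zero features and ignored.

**Construction.** The actions are $1,\dots,N$. The initial state is labeled $0$, and each later state is labeled by the previous action. Let $o(i,j)=v_i^\top v_j$ if $i\notin\{0,j\}$, and $o(i,j)=0$ otherwise. In period $h$, use the features $2^{-h}(2t\,o(i,j),\,v_j)$, which have norm at most one. Then
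$$Q_h^*(i,j)=2^{-h}\big(v_j^\top\xi+2t\beta\,o(i,j)\big).$$
On $G_k$ we have $|2t\beta\,o(i,j)|\le1/(2t)$, so action $k$ is optimal at every state. Any other action in the first period has a gap of at least $1/(2t)$.

**What the rewards reveal.** On $G_k$, put $m=v_k^\top\xi$ and $z=\xi-t\beta v_k$. For $j\ne k$ and $h<H$, the mean reward is
$$Q_h^*(i,j)-Q_{h+1}^*(j,k)=2^{-h}\big(v_j^\top z+2t\beta\,o(i,j)-m/2\big).$$
So the rewards reveal $z$, a copy of $\xi$ in which the winner no longer stands out.

Let $\delta=c_1/(4LH)$, and round $m$ down to a point $\bar m$ of the grid $t+\delta\mathbb Z$. There are at most $2/\delta$ possible values of $\bar m$. Define a reference environment with parameters $(\beta,z,\bar m)$, the same dynamics and noise, and mean rewards
$$2^{-h}\big(v_j^\top z+2t\beta\,o(i,j)-\mathbf 1\{h<H\}\,\bar m/2\big)\qquad\text{for all } j.$$
For small $c$ and large $C$, we have $2^{-H}\le\delta$. The true and reference means then differ by at most $\delta$ whenever $j\ne k$, including in period $H$.

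Unit-variance Gaussians whose means differ by at most $\delta$ are within $\delta$ in total variation. The two interactions can therefore be coupled to agree until action $k$ is first chosen, except with probability $LH\delta=c_1/4$.

**Change of measure.** Let $\pi_k(\beta,z,\bar m)$ be the probability that the algorithm chooses action $k$ within $L$ episodes of the reference environment. Then $\sum_k\pi_k\le LH$.

On $G_k$, the ratio of the standard Gaussian density at $\xi$ to its value at $z$ is
$$\exp(-t\beta m+t^2\beta^2/2)\le\exp(-3t^2/8).$$
Change variables from $\xi$ to $z$, and bound the term for the realized $\bar m$ by the sum over the grid:
$$\sum_k\mathbb E\big[\mathbf 1_{G_k}\pi_k(\beta,z,\bar m)\big]\le e^{-3t^2/8}\sum_{\bar m}\mathbb E_{(\beta,z)\sim N(0,I)}\sum_k\pi_k(\beta,z,\bar m)\le\frac{8(LH)^2}{c_1}e^{-3t^2/8}.$$
Since $t^2=d^{1/3}/9$ and $H\le d$, this is at most $c_1/4$ for small $c$ and large $C$.

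Hence, with probability at least $c_1/2$, some $G_k$ occurs and action $k$ is never chosen. Regret is the expected sum of the nonnegative gaps, so it is at least $c_1L/(4t)$. ∎

## 8. Closing remarks

A Gaussian prior on a linear $Q^*$, independent across periods, is enough for polynomial-time learning with arbitrary dynamics. Sharing the weights uses fewer parameters, yet it can make learning exponentially harder.

These results have limits. The guarantee is an average over a known prior, with dynamics independent of the weights. Under this prior, sampling value functions already reaches the relevant states, and the difficulty lies in stopping errors from compounding. Sparse-reward problems such as the deep sea of Osband et al. (2019) have strongly dependent periods and are not covered.

We also make no claim about RLSVI itself. Finally, although the sample complexity scales as $\epsilon^{-2}$, the regret scales as $L^{2/3}$. Whether $\mathrm{poly}(d,H)\sqrt L$ Bayesian regret is attainable remains open.

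## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 2

The vector $\theta^\circ=P\theta+P^\perp\zeta$ is standard Gaussian and independent of $P^\perp\theta$. Write $a^\circ=a_{\theta^\circ}(s)$. Since $\theta=\theta^\circ+P^\perp\theta-P^\perp\theta^\circ$,
$$\mathbb E J(\theta^\circ)=\mathbb E\big[(q+\phi^\top\theta^\circ+f)(s,a^\circ)\big]+\mathbb E\big[\phi(s,a^\circ)^\top P^\perp\theta\big]-\mathbb E\big[\phi(s,a^\circ)^\top P^\perp\theta^\circ\big].$$
The three expectations equal $\mathbb E J(\theta)$, zero, and $\operatorname{tr}(KP^\perp)$, respectively. ∎

### A.2 Proof of Lemma 3

Let $\hat\nu=\frac1n\sum_i\zeta_i\nu_i$, so that $\hat y=\hat K\theta+\hat\nu$. Let $j^*$ be the number of singular values of $\hat K$ that exceed $\|\hat\nu\|/R$. Then $P$ projects onto the corresponding right singular vectors, and $\omega=\hat K_{j^*}^+\hat\nu$. Both are $\mathcal D$-measurable, $\omega$ is in the range of $P$, and $\|\omega\|\le R$.

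The trace of $\hat KP^\perp$ is at most the sum of the discarded singular values. Hence
$$\operatorname{tr}(KP^\perp)\le d\|\hat\nu\|/R+\sqrt d\,\|K-\hat K\|_F.$$
Since $\mathbb E\|K-\hat K\|_F^2\le d/n$, the second term has mean at most $d/\sqrt n$.

For the first term, $\mathbb E\|\hat\nu-\mathbb E\hat\nu\|\le B\sqrt{d/n}$. For any unit vector $w$, splitting according to whether $|w^\top\zeta|\le\sqrt\iota$ and using $|f|\le B$ gives
$$w^\top\mathbb E\hat\nu=\mathbb E\big[(w^\top\zeta)f(s,a_\zeta(s))\big]\le\sqrt\iota\,\bar f+Be^{-\iota/2}\le\sqrt\iota\,\bar f+B/\sqrt n.$$
So $\mathbb E\|\hat\nu\|\le\sqrt\iota\,\bar f+2B\sqrt{d/n}$. With $R=\kappa d\sqrt\iota\ge d$,
$$\mathbb E\operatorname{tr}(KP^\perp)\le\bar f/\kappa+(2B+\sqrt d)\sqrt{d/n}\le\bar f/\kappa+2D\sqrt{d/n}.\qquad∎$$

### A.3 Proof of Lemma 4

Let $\tau$ be the standard Gaussian upper tail and set $N=\lfloor1/(2\tau(t-2/t))\rfloor$. For large $t$, $N\le e^{t^2}$.

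Choose the $v_i$ as independent, uniformly random sign vectors scaled to unit length. By Hoeffding's inequality, some pair violates the inner product bound with probability at most
$$\exp\big(2t^2-(d-1)/(32t^4)\big).$$
This is less than one because $d=729t^6$. Fix a choice with no violation.

Given $v_k^\top\xi\in[t,t+1/t]$ at any fixed value, each other $v_j^\top\xi$ is Gaussian with mean at most $1/t$ and variance at most one. It exceeds $t-1/t$ with probability at most $\tau(t-2/t)$. By a union bound, none of them does with probability at least $1/2$. Therefore
$$\sum_k\mathbb P(G_k)\ge\tfrac12\,\mathbb P\big(\beta\in[\tfrac12,1]\big)\,N\big(\tau(t)-\tau(t+1/t)\big).$$
For fixed $x$, $\tau(t+x/t)/\tau(t)\to e^{-x}$ as $t\to\infty$. So the right side tends to a positive constant. ∎
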